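# Lower Bounds for Refinement Types and Their Interpretation as Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lovas and Pfenning interpret LFR, the logical framework LF with refinement types, by turning sorts into predicates and sorting derivations into proofs. They judge the translation to be expensive and hard to improve, but leave its cost unmeasured. We show that, as defined, it has no elementary size bound, and that it becomes singly exponential once subsorting is compiled away. Our main result is that, for propositional tautologies, no choice of sorts makes it polynomial. Take any refinement of the usual higher-order encoding of formulas that has $k$ base sorts and accepts only tautologies. We exhibit a tautology in $n$ variables, of size polynomial in $n$ for fixed $k$, for which every sorting derivation needs $2^n/k$ contexts and every translated proof has $2^n/k$ distinct subterms. The bound uses no complexity assumption, and truth tables match the number of contexts up to a constant factor.

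This lower bound relies on proofs mirroring derivations. For each fixed LFR signature and finite stock of sort schemas, we give another sound and complete interpretation of sorting by LF predicates. Its proofs have quadratic size, at the price of computation during type checking.

## 1. Introduction

The logical framework LF [HHP93] represents syntax by types and judgments by type families. Lovas and Pfenning's system LFR [LP10] adds a layer of *sorts*, with intersections and subsorting, that pick out subsets of those types. Their *subset interpretation* translates this layer into LF with proof irrelevance [Pfe01]. A sort becomes a predicate, and a sorting derivation becomes a proof of that predicate.

Their paper ends by asking what the interpretation costs. They give no bound, but they expect that it cannot be much simplified, and they take this as a reason to make refinements primitive. Intersection type checking is known to be PSPACE-hard [Rey96], and later work on refinements in Beluga omits intersections and subsorting, noting that they can slow down sort checking [GP23]. We know of no earlier bounds on the size of the translation.

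As an example, consider propositional formulas with a quantifier.

```
prop  : type.
false : prop.
imp   : prop → prop → prop.
and   : prop → prop → prop.
all   : (prop → prop) → prop.
```

Two sorts `tt` and `ff` can record the truth tables of the connectives. If we also declare

```
all :: ((tt → tt) ∧ (ff → tt)) → tt.
```

then the universal closure of a formula has sort `tt` exactly when the formula is a tautology. The derivation checks the body once for each of the $2^n$ assignments, and the translation writes out every check.

This shows only that one signature is expensive. Its author could declare any number of further sorts that provide shortcuts. Hardness results exclude this only under complexity assumptions, and they say nothing about formulas that are easy to recognize. We prove three results.

1. **No sorts avoid the truth table** (Theorem 5.3). Every refinement with $k$ base sorts that accepts only tautologies needs $2^n/k$ contexts to accept a certain conjunction of formulas $a\supset a$. The conjunction has $n$ variables and polynomial size, with a degree that depends on $k$. The bound carries over to the translated proofs, even if equal subterms are shared.
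2. **The published translation is non-elementary** (Theorem 4.1). The cause is subsorting between indexed families. Removing subsorting first gives a single exponential (Theorem 4.2).
3. **Other predicates give quadratic proofs** (Theorem 6.2). This holds for any fixed signature and finite stock of sort schemas, including dependent and higher-order ones.

Several tools come from elsewhere. Our finite model is the filter model of intersection types [BCD83], restricted to simple types as by Salvati [Sal09]. Counting how often a derivation types one subterm is the idea behind Dudenhefner and Rehof's dimension [DR17]. Polynomially long words that reach the minimal ideal of a finite semigroup under every substitution were used for identity checking by Almeida, Volkov and Goldberg [AVG09]. The third result builds on the evaluation of finite models inside the λ-calculus [HK96, MN24].

We first recall LFR and develop the example (Section 2), and then describe the finite model (Section 3). We measure the cost of subsorting (Section 4) and prove the main lower bound (Section 5). Finally, we give the quadratic interpretation (Section 6) and conclude (Section 7).

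## 2. System and Examples

### 2.1 Sorts and Their Translation

We recall what we need from [LP10]. Terms are canonical, that is, β-normal and η-long, and $[N/x]$ is hereditary substitution.

$$
\begin{aligned}
R &::= c \mid x \mid R\,N & N,M &::= R \mid \lambda x.\,N\\
A,B &::= a\,\vec N \mid \Pi x{:}A.\,B \qquad & S,T &::= s\,\vec N \mid \Pi x{::}S.\,T \mid \top \mid S\wedge T
\end{aligned}
$$

An LFR signature $\Sigma$ extends an LF signature $\Sigma^*$ by three kinds of declaration:

- *base sorts* $s\sqsubset a :: L$, where the *class* $L$ restricts the indices that $s$ may take in a well-formed sort;
- at most one sort $c::S$ for each constant;
- subsortings $s\le s'$ between base sorts of the same family and class.

We also write $\le$ for the reflexive, transitive closure of the declared subsortings. A context $\Gamma$ gives each variable a sort and a type, and $\Gamma^*$ keeps only the types.

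The refinement relation $S\sqsubset A$ is structural. We have $s\,\vec N\sqsubset a\,\vec N$ when $s\sqsubset a$, and $\Pi x{::}S.\,T\sqsubset\Pi x{:}A.\,B$ when $S\sqsubset A$ and $T\sqsubset B$. The sort $\top$ refines every type, and an intersection refines $A$ when both its sides do. Signatures, contexts and sorts are assumed well formed. A term is checked only against sorts that refine its LF type.

Here are the sorting rules, each with the proof term that it produces. The letter $h$ denotes a constant or variable.

| Rule | Premises | Conclusion | Proof term |
|---|---|---|---|
| head | $h::S$ is declared | $h\Rightarrow S$ | $\hat h$ |
| Π-E | $R\Rightarrow\Pi x{::}S.\,T$ and $N\Leftarrow S$ | $R\,N\Rightarrow[N/x]T$ | $\hat R\,N\,\hat N$ |
| ∧-E | $R\Rightarrow S_1\wedge S_2$ | $R\Rightarrow S_i$ | $\pi_i\hat R$ |
| Π-I | $N\Leftarrow T$ under $x::S$ | $\lambda x.N\Leftarrow\Pi x{::}S.\,T$ | $\lambda x.\lambda\hat x.\hat N$ |
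| ∧-I | $N\Leftarrow S_1$ and $N\Leftarrow S_2$ | $N\Leftarrow S_1\wedge S_2$ | $\langle\hat N_1,\hat N_2\rangle$ |
| ⊤-I | none | $N\Leftarrow\top$ | $\langle\rangle$ |
| switch | $R\Rightarrow s\,\vec N$ and $s\le s'$ | $R\Leftarrow s'\,\vec N$ | $\hat R$ under coercions |

In the last rule, each declared step $s_1\le s_2$ wraps the current proof $P$ as $s_1\text{-}s_2\;\vec N\,f_1\,f_2\,R\,P$. Here $s_1\text{-}s_2$ is a constant, and $f_1,f_2$ prove that the two sorts are well formed.

A *translation* of a judgment is a proof term obtained from any derivation of it. Every derivable judgment has a translation, and this term proves the corresponding predicate [LP10, Section 6.4].

The size $|X|$ of an expression is its number of nodes. The *shape* of a term is obtained by replacing all its variables with a single symbol. The number of distinct shapes among the subterms of a term bounds the size of any representation that shares subterms, even one that shares them up to renaming.

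### 2.2 Example: Truth Tables

A *formula* is a term built from variables of type `prop` using `false`, `imp` and `and`, which we write $\bot$, $\supset$ and $\&$. For a formula $\varphi$ in $x_1,\dots,x_n$, put

$$\forall\vec x.\,\varphi \;=\; \mathsf{all}\;\lambda x_1.\cdots\mathsf{all}\;\lambda x_n.\,\varphi .$$

A *test* is any LFR signature containing the five LF declarations of the introduction, together with a sort $G\sqsubset\mathsf{prop}$. It *accepts* $\varphi$ if $\vdash\forall\vec x.\varphi\Leftarrow G$. It is *sound* if every formula that it accepts is a tautology.

In a derivation of $\vdash\forall\vec x.\varphi\Leftarrow G$, a *row* is a subderivation concluding $\Gamma\vdash\varphi\Leftarrow s$, where $s$ is a base sort and $\Gamma$ declares $x_1,\dots,x_n$.

More sorts let one context cover several assignments. Fix $j\ge0$. Take base sorts $v_0,\dots,v_{j-1}$, and sorts $t_u,f_u$ for each $u\in\{0,1\}^j$. Give each connective the intersection, over all $u$, of the following sorts.

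$$
\begin{aligned}
\bot &:: f_u\\
\supset\; &:: (f_u\to\top\to t_u)\wedge(\top\to t_u\to t_u)\wedge(t_u\to f_u\to f_u)\\
\&\; &:: (t_u\to t_u\to t_u)\wedge(f_u\to\top\to f_u)\wedge(\top\to f_u\to f_u)
\end{aligned}
$$

Suppose each variable has exactly one of the sorts $t_u$ and $f_u$. By induction, a formula then has sort $t_u$ exactly when it is true under that assignment, and sort $f_u$ exactly when it is false.

Let $T=\bigwedge_u t_u$ and $F=\bigwedge_u f_u$, and let $v_j$ abbreviate $T$. Let $X_i$ be the intersection of the $t_u$ with $u_i=1$ and the $f_u$ with $u_i=0$. Declare

$$\mathsf{all} :: \bigwedge_{i<j}\big((X_{i+1}\to v_{i+1})\to v_i\big)\;\wedge\;\big(((T\to T)\wedge(F\to T))\to T\big),$$

and take $G=v_0$.

The first $j$ variables receive the sorts $X_1,\dots,X_j$, and each later variable is tried at both $T$ and $F$. So the test accepts nothing when $n<j$, and exactly the tautologies when $n\ge j$. It has $k=2^{j+1}+j$ base sorts, and its rows have

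$$2^{n-j}\le 3\cdot 2^n/k$$

distinct contexts. The case $j=0$ is the test from the introduction.

## 3. Metatheory

All three results use the fact that sorting is evaluation in a finite model that ignores indices.

Let $\mathcal S$ be the set of base sorts of $\Sigma$, and let $D$ be its power set, ordered by inclusion. Put $D_A=D$ for atomic $A$. Let $D_{\Pi x:A.B}$ be the set of monotone maps $D_A\to D_B$, ordered pointwise. Each $D_A$ is a finite lattice, whose least element we write $0$. It depends only on the simple type underlying $A$.

A sort $S\sqsubset A$ has a *value* $\|S\|\in D_A$:

$$
\|s\,\vec N\|=\{s'\mid s\le s'\},\qquad \|\top\|=0,\qquad \|S\wedge T\|=\|S\|\sqcup\|T\|,
$$

$$
\|\Pi x{::}S.\,T\|(d)=\begin{cases}\|T\|&\text{if } d\ge\|S\|,\\ 0&\text{otherwise.}\end{cases}
$$

Interpret a constant $c::S$ by $\|S\|$, and a constant without a sort by $0$. Interpret application and abstraction as usual. This gives each well-typed term a value $[\![N]\!]$ that is monotone in the environment. Let $\|\Gamma\|$ be the environment that sends each variable to the value of its sort.

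**Lemma 3.1 (Finite Model).** *Suppose $\Gamma^*\vdash N\Leftarrow A$ and $S\sqsubset A$. Then $\Gamma\vdash N\Leftarrow S$ if and only if $[\![N]\!]\ge\|S\|$ in the environment $\|\Gamma\|$.*

*Proof.* We use induction on terms, together with the following claim about an atomic term $R$ of type $B$:

> Every sort that $R$ synthesizes refines $B$, and $[\![R]\!]$ is the join of their values.

By ∧-E, this join may be restricted to the atomic sorts and Π-sorts that $R$ synthesizes.

The claim is immediate for a head. For an application, the claim for $R$ gives

$$[\![R\,M]\!]=\bigsqcup\{\|T\| : R\Rightarrow\Pi x{::}S'.\,T\text{ and }[\![M]\!]\ge\|S'\|\}.$$

By induction, the last condition says that $M\Leftarrow S'$. Every term occurring in $T$ also occurs in the type that $T$ refines. Since $R\,M$ is well typed, $[M/x]T$ is therefore defined and refines the type of $R\,M$. It has the same value as $T$. The sorts synthesized by $R\,M$ are these sorts $[M/x]T$ and their conjuncts, so the claim follows.

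For the lemma itself we use an inner induction on $S$. The cases $\top$ and $S_1\wedge S_2$ are immediate.

If $S=s\,\vec M$, then $N$ is atomic, and every atomic sort that it synthesizes has the indices $\vec M$. Thus $N\Leftarrow S$ holds exactly when $N\Rightarrow s'\,\vec M$ for some $s'\le s$. By the claim, this means $[\![N]\!]\ge\|S\|$.

If $S=\Pi x{::}S_1.\,S_2$, then $N=\lambda x.M$. By induction, $N\Leftarrow S$ holds exactly when $[\![N]\!](\|S_1\|)\ge\|S_2\|$. Since $[\![N]\!]$ is monotone, this means $[\![N]\!]\ge\|S\|$. ∎

## 4. The Cost of Subsorting

A coercion takes the indices of its sorts as arguments. These indices may be computed by hereditary substitution and appear nowhere in the source. The LF type checker computes them as well, but the translation has to write them down. The usual iteration of Church numerals (cf. [Sta79]) makes them very large.

Let $\mathrm{tow}(1)=2$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$.

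**Theorem 4.1 (Non-Elementary Translation).** *There is a fixed signature with one subsorting declaration and the following property. For each $i\ge2$, some derivable sorting judgment of size $O(2^i)$ has at least $\mathrm{tow}(i)$ subterms of distinct shapes in every translation.*

*Proof.* Take the signature

```
nat : type.    zero : nat.    succ : nat → nat.    at : nat → type.
good ⊏ nat :: sort.
lo ⊏ at :: ⊤ → sort.    hi ⊏ at :: ⊤ → sort.    lo ≤ hi.
```

Let $\tau_0=\mathsf{nat}$ and $\tau_{l+1}=\tau_l\to\tau_l$. Let $\mathbf 2_l$ be the canonical Church numeral two of type $\tau_{l+2}$, which has size $O(2^l)$. For a variable $y:\tau_{i+1}$, let $E$ be the canonical form of $y\;\mathbf 2_{i-2}\cdots\mathbf 2_0\;\mathsf{succ}\;\mathsf{zero}$. Consider the context

$$u::\Pi y{::}\top.\;\mathsf{lo}\,E,\qquad v::\Pi y{::}\top.\;\mathsf{hi}\,E\to\mathsf{good}.$$

In this context, the judgment

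$$v\;\mathbf 2_{i-1}\,(u\;\mathbf 2_{i-1})\Leftarrow\mathsf{good}$$

is derivable, and its total size is $O(2^i)$.

Put $K=[\mathbf 2_{i-1}/y]E=\mathsf{succ}^{\mathrm{tow}(i)}\,\mathsf{zero}$. Every derivation checks $u\;\mathbf 2_{i-1}$ against $\mathsf{hi}\,K$, and this term synthesizes only $\mathsf{lo}\,K$. So every translation applies the coercion $\mathsf{lo}\text{-}\mathsf{hi}$ to $K$. ∎

This cost is avoidable. Let $S^\uparrow$ be obtained from $S$ by replacing each $s\,\vec N$ with the intersection of all $s'\,\vec N$ such that $s\le s'$. Define $\Gamma^\uparrow$ in the same way.

Let $\Sigma^\uparrow$ consist of $\Sigma^*$, then the base sorts with the trivial classes $\Pi\vec x{::}\top.\,\mathsf{sort}$, and then the declarations $c::S^\uparrow$. It has no subsorting. It is well formed, because with trivial classes every sort that refines a well-formed type is well formed. The original classes have already been checked in $\Sigma$.

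The *skeleton* of a sort is the sort with its indices and type annotations deleted.

**Theorem 4.2 (Exponential Translation).** *We have $\Gamma\vdash_\Sigma N\Leftarrow S$ if and only if $\Gamma^\uparrow\vdash_{\Sigma^\uparrow}N\Leftarrow S^\uparrow$. If the skeletons in $\Sigma^\uparrow$, $\Gamma^\uparrow$ and $S^\uparrow$ have size at most $w\ge2$, every translation of the latter judgment has size $w^{O(|N|)}$.*

*Proof.* The value of $S^\uparrow$ over $\Sigma^\uparrow$ equals the value of $S$ over $\Sigma$. Lemma 3.1 gives the equivalence.

Substitution does not change skeletons, so every sort in the derivation has a skeleton of size at most $w$. Let $t(N)$ be the largest size of a translation of $N=\lambda\vec x.\,h\,N_1\cdots N_r$ at such a sort.

The introduction rules contribute $O(w)$ nodes and leave at most $w$ atomic goals. Each goal contributes $O(w)$ further nodes, one copy of each $N_i$, and one translation of each $N_i$. There are no coercions. Hence, for some constant $C$,

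$$t(N)\le Cw^2|N|+w\sum_i t(N_i).$$

By induction on the height $d\ge1$ of $N$, we get $t(N)\le Cw^2|N|(2w)^d$. ∎

## 5. The Cost of Intersections

The goal of this section is to show that every sound test needs $2^n/k$ contexts on some small tautology. A derivation learns about a formula only through its values at the contexts of the rows. We construct a tautology that, at any small set of contexts, has the same values as a non-tautology.

### 5.1 Indistinguishable Formulas

An *algebra* is a set $\mathbf A$ with a constant $\bot$ and two binary operations $\supset$ and $\&$. No laws are assumed. We write $\varphi(\alpha)$ for the value of a formula at a point $\alpha\in\mathbf A^n$.

**Lemma 5.1 (Indistinguishability).** *For all $q\ge2$ and $n\ge1$ there is a formula $\varphi$ in $x_1,\dots,x_n$ with the following properties.*

1. *It is a conjunction of formulas $a\supset a$. Its size is $O(n^c)$, where $c$ and the implied constant depend only on $q$.*
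2. *Let $\mathbf A$ be an algebra with at most $q$ elements, and let $X\subseteq\mathbf A^n$ satisfy $q^{|X|}<2^{2^n}$. Then some non-tautology $\varphi'$ in $x_1,\dots,x_n$ has $\varphi'(\alpha)=\varphi(\alpha)$ for all $\alpha\in X$.*

*Proof.* **The formula.** For a formula $\psi$ and a list of formulas $L=(\chi_1,\dots,\chi_r)$, write

$$\psi\,\&\,L=(\cdots(\psi\,\&\,\chi_1)\,\&\cdots)\,\&\,\chi_r.$$

Let $B$ be the set of formulas in $x_1,\dots,x_n$ of height at most $q$, where atoms have height $0$. The number $b_i$ of formulas of height at most $i$ satisfies $b_0=n+1$ and $b_{i+1}\le3b_i^2$. Hence $|B|\le(3n+3)^{2^q}$.

Let $I=\{a\supset a\mid a\in B\}$ and $\ell=q^q$. Let $W$ be the concatenation of all lists of length $\ell$ over $I$, in any order. Put

$$\varphi=(\bot\supset\bot)\,\&\,W.$$

The list $W$ has $\ell|B|^\ell$ entries, each of size bounded in terms of $q$. This proves (1).

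**One point.** Fix $\mathbf A$ and $\alpha\in\mathbf A^n$. The values at $\alpha$ of the formulas of height at most $i$ form an increasing chain of subsets of $\mathbf A$. The chain is constant from its first repetition onward. So every formula has the same value at $\alpha$ as some member of $B$.

Each list $L$ determines a map $t_L:\mathbf A\to\mathbf A$, which successively conjoins the values at $\alpha$ of the entries of $L$. Thus $(\psi\,\&\,L)(\alpha)=t_L(\psi(\alpha))$.

Let $M_\alpha$ be the set of maps $t_L$ for nonempty lists $L$ over $I$. It is closed under composition and has at most $\ell$ elements. Each element comes from a list of length at most $\ell$, because the nonempty prefixes of a shortest list give distinct maps.

Call the size of the image of a map its *rank*. Some element of least rank in $M_\alpha$ comes from a segment of $W$. The rank of a composite is at most the rank of each factor. So $t_W$ itself has least rank in $M_\alpha$.

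Let $J_\alpha$ be the image of $t_W$, and note that $\varphi(\alpha)\in J_\alpha$. We claim:

> (∗) If a list $U$ ends with $W$ and $t_U\in M_\alpha$, then $t_U$ permutes $J_\alpha$.

Since $U$ ends with $W$, we have $t_U(J_\alpha)\subseteq J_\alpha$. The set $t_U(J_\alpha)$ is the image of $t_U\circ t_W\in M_\alpha$, so by minimality it has at least $|J_\alpha|$ elements. This proves (∗).

**The non-tautology.** There are $2^{2^n}$ pairwise inequivalent formulas in $x_1,\dots,x_n$, but at most $q^{|X|}$ functions from $X$ to $\mathbf A$. So two inequivalent formulas $a$ and $b$ have the same value at every point of $X$. After exchanging them if necessary, $a\supset b$ is not a tautology.

Let $U$ be the list consisting of $a\supset b$ followed by $W$, and put

$$\varphi'=\varphi\,\&\,\underbrace{U\,U\cdots U}_{q!\text{ times}}.$$

This formula has the conjunct $a\supset b$, so it is not a tautology.

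Let $\alpha\in X$, and choose $a_0\in B$ with $a_0(\alpha)=a(\alpha)=b(\alpha)$. Then $a\supset b$ has the same value at $\alpha$ as $a_0\supset a_0$, which lies in $I$. Hence $t_U\in M_\alpha$. By (∗), $t_U$ permutes $J_\alpha$, a set of at most $q$ elements. So $t_U^{q!}$ is the identity on $J_\alpha$, and $\varphi'(\alpha)=\varphi(\alpha)$. ∎

### 5.2 Rows

Given a test, the values of the three connectives make $D$ an algebra with monotone operations. The environment $\|\Gamma\|$ of a row is a point of $D^n$.

Rows with different contexts might have the same translation, since a row need not use all its assumptions. We therefore record what a row does use. The *demand* of a row $\rho$ is the point $\alpha_\rho\in D^n$ given by

$$\alpha_\rho(x_i)=\bigcup\{\|s'\| : s'\text{ is a base sort and }x_i\Leftarrow s'\text{ occurs in }\rho\}.$$

**Lemma 5.2 (Demands).** *Fix a test and a formula $\varphi$ that is not a variable. Let $\rho$ be a row concluding $\Gamma\vdash\varphi\Leftarrow s$. Then:*

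1. *$\alpha_\rho\le\|\Gamma\|$ and $\|s\|\le\varphi(\alpha_\rho)$;*
2. *the shape of the translation of $\rho$ determines $\alpha_\rho$.*

*Proof.* Since $\varphi$ has no binders, the context is $\Gamma$ throughout $\rho$. It is consulted only in deriving the judgments $x_i\Leftarrow s'$. Lemma 3.1, applied to these judgments, gives $\alpha_\rho\le\|\Gamma\|$.

Now give each $x_i$ the intersection of the sorts $s'$ at which $\rho$ checks it. The new context has value $\alpha_\rho$. It still derives each $x_i\Leftarrow s'$, and hence it derives $\varphi\Leftarrow s$. Lemma 3.1 gives $\|s\|\le\varphi(\alpha_\rho)$.

For (2), consider a derivation of $\psi\Leftarrow S$ for a formula $\psi$. We show by induction on $\psi$ that $S$ and the shape of the translation determine which judgments $x_i\Leftarrow s'$ occur. The translation is a nested tuple with one component for each atomic conjunct of $S$.

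If $\psi$ is a variable, those conjuncts give the judgments. If $\psi=c\,\psi_1\cdots\psi_r$, each component is a chain of coercions around a term headed by $\hat c$. The projections in that term select a path through the declared sort of $c$. This path determines the sort against which each $\psi_i$ is checked, and the translation of that check appears as an argument. So the induction hypothesis applies.

In this last case we did not need to know the atomic goal. The shape alone therefore suffices for $\rho$. ∎

**Theorem 5.3 (Lower Bound for All Sorts).** *For all $k,n\ge1$ there is a conjunction $\varphi_{k,n}$ of formulas $a\supset a$ in $x_1,\dots,x_n$, of size polynomial in $n$ for fixed $k$, such that the following hold for every sound test with at most $k$ base sorts.*

1. *In every derivation of $\vdash\forall\vec x.\varphi_{k,n}\Leftarrow G$, the rows have at least $2^n/k$ distinct contexts.*
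2. *Every translation of this judgment has at least $2^n/k$ subterms of distinct shapes.*

*Proof.* Let $\varphi=\varphi_{k,n}$ be the formula of Lemma 5.1 for $q=2^k$, and fix a derivation. Suppose that to each row, concluding $\Gamma\vdash\varphi\Leftarrow s$, we assign a point $\alpha$ such that

$$\alpha\le\|\Gamma\|\quad\text{and}\quad\|s\|\le\varphi(\alpha).$$

We claim that the set $X$ of assigned points has at least $2^n/k$ elements.

Otherwise $q^{|X|}<2^{2^n}$, and Lemma 5.1 gives a non-tautology $\varphi'$ that agrees with $\varphi$ on $X$. For each row, monotonicity gives

$$\|s\|\le\varphi(\alpha)=\varphi'(\alpha)\le\varphi'(\|\Gamma\|).$$

So $\Gamma\vdash\varphi'\Leftarrow s$ by Lemma 3.1.

Replace each row by a derivation of this judgment, and replace the body $\varphi$ by $\varphi'$ everywhere outside the rows. No rule outside the rows inspects the body. No sort in the derivation contains a term, because `prop` has no indices. The result is therefore a derivation of $\vdash\forall\vec x.\varphi'\Leftarrow G$. This contradicts soundness and proves the claim.

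For (1), assign to each row the point $\|\Gamma\|$, which qualifies by Lemma 3.1. For (2), assign to each row its demand, which qualifies by Lemma 5.2(1). The translation of each row is a subterm of the whole translation. By Lemma 5.2(2), rows with distinct demands give subterms of distinct shapes. ∎

Section 2.2 shows that (1) is tight up to a factor of three, for infinitely many $k$ and all sufficiently large $n$. In terms of input size, the theorem gives the following.

**Corollary 5.4.** *Suppose a sound test accepts every conjunction of formulas $a\supset a$. Then for some $\varepsilon>0$, there are infinitely many closed terms $N$ of sort $G$ all of whose translations have at least $2^{|N|^\varepsilon}$ distinct subterms.*

*Proof.* Take $N=\forall\vec x.\varphi_{k,n}$, which has size $O(n^c)$. Let $\varepsilon=1/(2c)$, and let $n$ be large. ∎

These formulas are not hard to prove. An LF signature with an axiom for $a\supset a$ and introduction rules for conjunction and the quantifier gives them proofs of quadratic size. The obstacle is that the rules for sorts cannot test two subterms for equality. The same obstacle faces any sort checker that builds a derivation, whatever focusing or memoization it uses.

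## 6. A Quadratic Interpretation

### 6.1 Overview

To escape Theorem 5.3, proofs must stop recording derivations. We let the LF type checker evaluate the model of Section 3 instead. A proof will exhibit a copy of the term with its constants abstracted, and the checker will instantiate that copy with codes for the values of the constants. In this section we write terms and types up to βη, and sizes refer to canonical forms.

Fix $\Sigma$, with at least one base sort, and a finite *stock* of schemas $(\Delta_i,S_i,A_i)$ for $1\le i\le r$. Here $\Delta_i$ is an LF context of parameters, $A_i$ is a type in $\Delta_i$, and $S_i\sqsubset A_i$. The stock must include the sort of each constant, taken to be $\top$ if none is declared.

A context $\Gamma$ is *in stock* if each of its declarations is given as an instance $x::S_i[\theta]\sqsubset A_i[\theta]$, where $\theta$ instantiates $\Delta_i$. We count these substitutions in $|\Gamma|$. Such contexts may have any length, like the regular worlds of Twelf. Nothing is required of the variables bound inside terms. All instances of schema $i$ have the same value, $d_i=\|S_i\|$.

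### 6.2 Codes

The following coding is a variant of those in [HK96, MN24]. Let $o$ be a new base type, let $q=|D|$, and let $V=o\to\cdots\to o\to o$ with $q$ arguments. Code the elements $d\in D$ by the $q$ projections $\ulcorner d\urcorner:V$.

Every function $g:D^l\to D$ is computed on codes by a closed term. For $l=0$, take a code. For $l>0$, take

$$\lambda u_1\cdots u_l.\,\lambda\vec z.\;u_1\,(g_1\,u_2\cdots u_l\,\vec z)\cdots(g_q\,u_2\cdots u_l\,\vec z),$$

where $g_e$ computes $g$ with its first argument fixed to the $e$-th element of $D$.

For an LF type $A$, let $A^\circ$ be its underlying simple type with every base type replaced by $V$. Let $E_A$ be the interpretation of $A^\circ$ in the full set-theoretic model with $o=\{0,1\}$. The projections denote distinct elements, and we use closed terms as names for their denotations.

By induction on $A$, we define a closed term $\ulcorner d\urcorner:A^\circ$ for each $d\in D_A$, and a partial map $\mathrm{obs}$ from $E_A$ to $D_A$. Suppose $A$ has argument types $B_1,\dots,B_l$.

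- The *table* of $u\in E_A$ lists the values $u\,\ulcorner e_1\urcorner\cdots\ulcorner e_l\urcorner$ for all $e_i\in D_{B_i}$. If every entry is a projection, we read the table as a function into $D$. Then $\mathrm{obs}\,u$ is the least monotone function above it.
- For $l>0$, the term $\ulcorner d\urcorner$ computes the tables of its arguments and applies a first-order function to their entries. We choose this function so that, whenever all the $\mathrm{obs}\,u_i$ are defined,

$$\ulcorner d\urcorner\,u_1\cdots u_l=\ulcorner d(\mathrm{obs}\,u_1)\cdots(\mathrm{obs}\,u_l)\urcorner.\tag{1}$$

Let $\bowtie$ be either $=$ or $\ge$. We define a logical relation $\bowtie_A$ between $D_A$ and $E_A$. At atomic types, $v\bowtie_Au$ means that $u=\ulcorner d\urcorner$ for some $d$ with $v\bowtie d$. At function types, it means that $v$ and $u$ take related arguments to related results.

**Lemma 6.1 (Codes).** *Let $v,d\in D_A$ and $u\in E_A$.*

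1. *If $v\bowtie d$, then $v\bowtie_A\ulcorner d\urcorner$.*
2. *If $v\bowtie_Au$, then $\mathrm{obs}\,u$ is defined and $v\bowtie\mathrm{obs}\,u$.*

*Proof.* By simultaneous induction on $A$. Both clauses are immediate at atomic types.

For the first clause, suppose $v_i\bowtie_{B_i}u_i$ for each $i$. By induction, $v_i\bowtie\mathrm{obs}\,u_i$. By monotonicity, $v\,v_1\cdots v_l\bowtie d(\mathrm{obs}\,u_1)\cdots(\mathrm{obs}\,u_l)$. Now apply equation (1).

For the second clause, induction gives $e_i\bowtie_{B_i}\ulcorner e_i\urcorner$ for all $e_i\in D_{B_i}$. So every entry in the table of $u$ is a projection, and $v$ stands in the relation $\bowtie$ to the table pointwise. Since $v$ is monotone, $v\bowtie\mathrm{obs}\,u$. ∎

Let $\mathsf{test}_j:A_j^\circ\to V$ be the code of the monotone map that sends $v$ to $\mathcal S$ if $v\ge d_j$, and to $\emptyset$ otherwise. When $\mathrm{obs}\,u$ is defined, equation (1) gives

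$$\mathsf{test}_j\,u=\ulcorner\mathcal S\urcorner\quad\text{if and only if}\quad\mathrm{obs}\,u\ge d_j.\tag{2}$$

### 6.3 The Target Signature

The LF signature $\Sigma^\circ$ extends $\Sigma^*$ with $o:\mathsf{type}$ and the following declarations.

$$
\begin{aligned}
\mathsf{rel}_a&:\Pi\vec x{:}\vec B.\;a\,\vec x\to V\to\mathsf{type}&&\text{for each }a:\Pi\vec x{:}\vec B.\,\mathsf{type}\\
\mathsf{yes}&:V\to\mathsf{type}\\
\mathsf{ok}&:\mathsf{yes}\,\ulcorner\mathcal S\urcorner\\
p_i&:\Pi\Delta_i.\;A_i\to\mathsf{type}&&\text{for each schema }i\\
\hat c&:p_i\,c&&\text{for each constant }c\text{ with schema }i
\end{aligned}
$$

We lift $\mathsf{rel}$ to all types as a syntactic logical relation, in the manner of [RS13].

$$
\begin{aligned}
\mathrm{Rel}_{a\vec N}(M,m)&=\mathsf{rel}_a\,\vec N\,M\,m\\
\mathrm{Rel}_{\Pi x:A.B}(M,m)&=\Pi x{:}A.\,\Pi x^\circ{:}A^\circ.\;\mathrm{Rel}_A(x,x^\circ)\to\mathrm{Rel}_B(M\,x,\,m\,x^\circ)
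\end{aligned}
$$

By induction on $A$, this type is well formed when $M:A$ and $m:A^\circ$, and it commutes with substitution. Abbreviate

$$U_i(y)=\Pi\Delta_i.\,\Pi x{:}A_i.\;p_i\,\Delta_i\,x\to\mathrm{Rel}_{A_i}(x,y).$$

Finally, $\Sigma^\circ$ has one rule for each schema $j$.

$$
\begin{aligned}
\mathsf{run}_j:\;&\Pi\Delta_j.\,\Pi x{:}A_j.\,\Pi m{:}A_1^\circ\to\cdots\to A_r^\circ\to A_j^\circ.\\
&\big(\Pi y_1{:}A_1^\circ\cdots\Pi y_r{:}A_r^\circ.\;U_1(y_1)\to\cdots\to U_r(y_r)\to\mathrm{Rel}_{A_j}(x,\,m\,\vec y)\big)\\
&\to\mathsf{yes}\,\big(\mathsf{test}_j\,(m\,\ulcorner d_1\urcorner\cdots\ulcorner d_r\urcorner)\big)\\
&\to p_j\,\Delta_j\,x
\end{aligned}
$$

The context $\Gamma^\circ$ replaces each declaration $x::S_i[\theta]$ by the pair $x:A_i[\theta]$ and $\hat x:p_i\,\theta\,x$.

Call the types over $\Sigma^*$ *source types*, and the simple types over $o$ *code types*. Call the types ending in $p_i$, $\mathsf{rel}_a$ or $\mathsf{yes}$ *proof types*. A head that returns a source type takes only source arguments, and a head that returns a code type takes only code arguments. So $\Sigma^\circ$ and $\Gamma^\circ$ add no canonical terms to any source type, and no type depends on a proof.

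### 6.4 Correctness

**Theorem 6.2 (Quadratic Interpretation).** *Fix $\Sigma$ and a finite stock. Let $\Gamma$ be in stock, and suppose $\Gamma^*\vdash N\Leftarrow A_j[\theta]$.*

1. *If $\Gamma\vdash N\Leftarrow S_j[\theta]$, then $p_j\,\theta\,N$ has a canonical inhabitant in $\Gamma^\circ$ of size $O\big(|N|(|N|+|\Gamma|)+|\theta|\big)$. The implied constant depends only on $\Sigma$ and the stock.*
2. *If $p_j\,\theta\,N$ is inhabited in $\Gamma^\circ$, then $\Gamma\vdash N\Leftarrow S_j[\theta]$.*

*Proof.* **Clause 1.** Assume variables $y_i:A_i^\circ$ and $u_i:U_i(y_i)$. For a subterm $M$ of $N$, form $M^\circ$ as follows. Rename each variable $x$ bound in $N$ to $x^\circ$. Replace each constant or variable of $\Gamma$ by $y_i$, where $i$ is its schema.

Define a proof term $M^\dagger$ by

$$
(\lambda x.M)^\dagger=\lambda x.\lambda x^\circ.\lambda x^\dagger.\,M^\dagger,\qquad
(R\,M)^\dagger=R^\dagger\,M\,M^\circ\,M^\dagger,\qquad
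h^\dagger=u_i\,\theta_h\,h\,\hat h.
$$

The last clause applies to a constant or variable of $\Gamma$ declared at the instance $\theta_h$ of schema $i$. For a variable $x:A$ bound in $N$, the term $x^\dagger$ is the hypothesis of type $\mathrm{Rel}_A(x,x^\circ)$.

By induction on typing, if $M$ has type $A$, then $M^\circ$ has type $A^\circ$ and $M^\dagger$ has type $\mathrm{Rel}_A(M,M^\circ)$. The application case uses that $\mathrm{Rel}$ commutes with substitution and that $([M/x]B)^\circ=B^\circ$.

Let $m=\lambda\vec y.\,N^\circ$, which is a closed term. By Lemma 6.1, $d_i=_{A_i}\ulcorner d_i\urcorner$ for each $i$. The fundamental lemma of logical relations then gives, in the environment $\|\Gamma\|$,

$$[\![N]\!]=_{A_j}m\,\ulcorner d_1\urcorner\cdots\ulcorner d_r\urcorner.$$

By Lemma 6.1, $\mathrm{obs}$ sends the right side to $[\![N]\!]$. By Lemma 3.1, this is at least $d_j$. So by (2), the term $\mathsf{test}_j\,(m\,\ulcorner d_1\urcorner\cdots\ulcorner d_r\urcorner)$ denotes $\ulcorner\mathcal S\urcorner$. It is a closed term of type $V$, so its canonical form is a projection, which must be $\ulcorner\mathcal S\urcorner$. Therefore

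$$\mathsf{run}_j\;\theta\;N\;m\;(\lambda\vec y.\lambda\vec u.\,N^\dagger)\;\mathsf{ok}$$

has type $p_j\,\theta\,N$.

This term contains no redexes, and all its η-expansions are at simple types bounded in terms of the stock. In $N^\dagger$, each argument $M$ occurring in $N$ contributes one copy of $M$ and one of $M^\circ$. Each occurrence of a head contributes at most one $\theta_h$. This gives the size bound.

**Clause 2.** Consider environments that assign elements of $D_A$ to source variables and elements of the set-theoretic model to code variables. We assign truth values to proof types as follows.

- The type $p_i\,\theta\,M$ is true if $[\![M]\!]\ge d_i$.
- The type $\mathsf{rel}_a\,\vec N\,M\,m$ is true if $[\![M]\!]\ge_{a\vec N}m$.
- The type $\mathsf{yes}\,m$ is true if $m$ denotes $\ulcorner\mathcal S\urcorner$.
- A $\Pi$ over a source or code type is universal quantification over the corresponding set.
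- An arrow between proof types is implication.

Then $\mathrm{Rel}_A(M,m)$ is true exactly when $[\![M]\!]\ge_Am$. Both models validate βη, so truth respects substitution. Induction on canonical terms now shows that an inhabited proof type is true, provided that the types of all proof constants and proof hypotheses are true.

The types of $\mathsf{ok}$ and $\hat c$ are true by definition. So are the types of the hypotheses $\hat x$, in the environment $\|\Gamma\|$. It remains to check $\mathsf{run}_j$.

Suppose its two premises are true when $x$ has value $v$ and $m$ has value $\mu$. Put $u=\mu\,\ulcorner d_1\urcorner\cdots\ulcorner d_r\urcorner$. By the first clause of Lemma 6.1, every $U_i(\ulcorner d_i\urcorner)$ is true. The first premise therefore gives $v\ge_{A_j}u$. By the second clause of Lemma 6.1, $\mathrm{obs}\,u$ is defined and $v\ge\mathrm{obs}\,u$. The second premise and (2) give $\mathrm{obs}\,u\ge d_j$. Hence $v\ge d_j$, as required.

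So if $p_j\,\theta\,N$ is inhabited, then $[\![N]\!]\ge d_j$ in $\|\Gamma\|$. Lemma 3.1 completes the proof. ∎

As in [LP10], the terms are unchanged, and hypotheses have the same form as conclusions. Thus LF substitution composes proofs, and an adequate representation by a sort in the stock remains adequate as a representation by its predicate. Unlike their translation, ours does not also represent the well-formedness of sorts by types. We have made no attempt to keep $\Sigma^\circ$ small.

The work has moved into the type checker, which must normalize the argument of $\mathsf{yes}$. Some such price is to be expected. An efficiently computable interpretation of the two-sort test with polynomial-size proofs and polynomial-time checking would imply $\mathrm{NP}=\mathrm{coNP}$ [CR79].

## 7. Conclusion

The cost of the subset interpretation has two sources. Coercions between indexed sorts make it non-elementary, and they can be removed. Intersections under binders make it exponential in the number of variables, and for tautologies no redesign of the sorts removes that cost. In this sense Lovas and Pfenning were right that their translation cannot be much improved. Over a fixed signature and stock, however, their goal of preserving adequacy is compatible with quadratic proofs, provided the predicates may compute.

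Two questions remain. The exponent $\varepsilon$ in Corollary 5.4 depends on the number of sorts, and we do not know whether one exponent works for all sound tests. Also, Theorem 5.3 concerns canonical proofs with sharing. It leaves open how much can be saved in the translated signature by higher-order lemmas that are never unfolded.

## References

[AVG09] J. Almeida, M. V. Volkov and S. V. Goldberg. Complexity of the identity checking problem for finite semigroups. *Journal of Mathematical Sciences* 158:605–614, 2009.

[BCD83] H. Barendregt, M. Coppo and M. Dezani-Ciancaglini. A filter lambda model and the completeness of type assignment. *Journal of Symbolic Logic* 48(4), 1983.

[CR79] S. A. Cook and R. A. Reckhow. The relative efficiency of propositional proof systems. *Journal of Symbolic Logic* 44(1), 1979.

[DR17] A. Dudenhefner and J. Rehof. Intersection type calculi of bounded dimension. In *POPL*, 2017.

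[GP23] A. Gaulin and B. Pientka. Contextual refinement types. arXiv:2311.10577, 2023.

[HHP93] R. Harper, F. Honsell and G. Plotkin. A framework for defining logics. *Journal of the ACM* 40(1), 1993.

[HK96] G. Hillebrand and P. Kanellakis. On the expressive power of simply typed and let-polymorphic lambda calculi. In *LICS*, 1996.

[LP10] W. Lovas and F. Pfenning. Refinement types for logical frameworks and their interpretation as proof irrelevance. *Logical Methods in Computer Science* 6(4:5), 2010.

[MN24] V. Moreau and L. T. D. Nguyễn. Syntactically and semantically regular languages of λ-terms coincide through logical relations. In *CSL*, 2024.

[Pfe01] F. Pfenning. Intensionality, extensionality, and proof irrelevance in modal type theory. In *LICS*, 2001.

[Rey96] J. C. Reynolds. Design of the programming language Forsythe. Technical Report CMU-CS-96-146, Carnegie Mellon University, 1996.

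[RS13] F. Rabe and K. Sojakova. Logical relations for a logical framework. *ACM Transactions on Computational Logic* 14(4), 2013.

[Sal09] S. Salvati. Recognizability in the simply typed lambda-calculus. In *WoLLIC*, 2009.

[Sta79] R. Statman. The typed λ-calculus is not elementary recursive. *Theoretical Computer Science* 9(1), 1979.
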